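# Randomization Saves Nearly a Factor of the Dimension in High-Accuracy Sharp Convex Minimization from Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact function values are needed to minimize, to accuracy $\varepsilon=e^{-L}$, a $\kappa$-Lipschitz convex function on $\mathbb R^d$ that has a unique sharp minimizer in the unit ball. The root finding problem behind the projection onto the $\ell_1$ ball is a one-dimensional instance. We give an always correct randomized algorithm that uses $O(dL/\ln L)$ evaluations in expectation once $L$ exceeds a fixed polynomial in $d$ and $\ln\kappa$. We then prove that for $d\ge2$, $\kappa\ge3\sqrt d$ and $L\ge C\ln d$, every deterministic algorithm needs $\Omega\big(d^2L/(\ln^2d\,\ln(dL))\big)$ evaluations. Where both results apply, randomization saves a factor $\Omega(d/\ln^2d)$. For fixed $d\ge 2$ and $\kappa\ge3\sqrt d$, the deterministic complexity is within absolute constant factors of $d^2L/\ln L$ as $L\to\infty$.

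## 1. Introduction

A convex function $f:\mathbb R^d\to\mathbb R$ has a *sharp minimum* $f^\star=f(x^\star)$ if, after scaling,

$$f(x)\ge f^\star+\|x-x^\star\|\quad\text{for all }x. \tag{1}$$

Let $\mathcal F(d,\kappa)$ be the class of $\kappa$-Lipschitz convex functions that satisfy (1) with $\|x^\star\|\le1$. An algorithm is given $d,\kappa,\varepsilon$, evaluates $f$ exactly at adaptively chosen points, and must return $x$ with $f(x)-f^\star\le\varepsilon$. Its rules are Borel, and only evaluations are counted. We write $N_{\rm det}$ for the optimal worst-case cost of a deterministic algorithm. We write $N_{\rm ran}$ for the optimal worst-case expected cost of a randomized algorithm that is always correct.

Liu and Ye (2009) reduced the projection onto the $\ell_1$ ball to finding the root of a convex auxiliary function, which is a problem of this kind with $d=1$. They observed that bisection wastes the values it computes, and they accelerated it with tangent and secant models. This raises the question of how much progress one value can guarantee, especially when there are several unknowns.

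In one variable, minimax search for the root of a convex function goes back to Gross and Johnson (1959). Radzik (1992) proved a bound of the form $\log/\log\log$ for the discrete Newton method. In several variables, Charisopoulos and Davis (2022) obtained local superlinear convergence for sharp semismooth functions, using subgradients and the optimal value.

With values only, Protasov (1996) minimizes any Lipschitz convex function deterministically, which gives $N_{\rm det}=O(d^2\ln(2d)\ln(4\kappa/\varepsilon))$. The randomized method of Lee et al. (2018) is also quadratic in $d$. Restarted two-point gradient estimation (Shamir, 2017) gives a bound of order $d\kappa^2$ per digit, which is no better when $\kappa\ge\sqrt d$. For general Lipschitz convex functions, Kerger (2026) and Zhang et al. (2026) proved lower bounds $\widetilde\Omega(d^2)$ for deterministic and randomized algorithms, respectively. Those bounds do not grow as $\varepsilon\to0$. Thus these results show no polynomial advantage for randomization, and there is none for the standard Lipschitz classes with subgradients (Braun et al., 2017). Such advantages are known for volume computation (Bárány & Füredi, 1987; Dyer et al., 1991) and for finite sums (Woodworth & Srebro, 2016).

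We prove that for $d\ge2$, $\kappa\ge3\sqrt d$ and $L\ge(2d\ln(e\kappa))^C$,

$$N_{\rm ran}\le\frac{4(d+1)L}{\ln L},\qquad N_{\rm det}=\Omega\Big(\frac{d^2L}{\ln^2d\,\ln L}\Big). \tag{2}$$

To our knowledge, this is the first gap polynomial in the dimension between randomized and deterministic minimization of a single convex function from its values. For $\kappa=3\sqrt d$ it appears with polynomially many digits of accuracy. We also determine $N_{\rm det}$ up to absolute constants in the limit $L\to\infty$.

**Notation:** $L=\ln(1/\varepsilon)$, $\mathbb B$ is the Euclidean unit ball, and $h_K(u)=\max_{g\in K}g\cdot u$. The *gap* of $x$ is $f(x)-f^\star$. Constants are absolute unless stated otherwise. For the classical facts of convex geometry used below, see Schneider (2014).

**Organization:** Section 2 sets up the problem, Section 3 gives the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

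## 2. Reformulation as Sharp Minimization Problems

### 2.1. Projection and Learning on the $\ell_1$ Ball

Let $v\in\mathbb R^n$ satisfy $\|v\|_1>z>0$. Its projection onto the $\ell_1$ ball of radius $z$ is obtained by soft thresholding at the root $\lambda^\star$ of $\varphi(\lambda)=\sum_i\max(|v_i|-\lambda,0)-z$. This root lies within $z$ of $\max_i|v_i|$ (Liu & Ye, 2009). The convex function $\lambda+2\max(\varphi(\lambda),0)$ has slopes in $[1-2n,-1]$ to the left of $\lambda^\star$ and slope $1$ to the right. After translation and scaling it belongs to $\mathcal F(1,2n-1)$.

The $\ell_1$-constrained learning problem gives examples in higher dimension. Suppose that the loss is convex and piecewise linear and that the solution is unique. For large $\nu$, the function $\mathrm{loss}(x)+\nu\max(\|x\|_1-z,0)$ has the same minimizer, and it is sharp (Burke & Ferris, 1993).

### 2.2. Reduction to Epochs

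We use two published results.

**Fact 1** (Protasov, 1996). *Let $f$ be convex and $\kappa$-Lipschitz, and let $0<a\le r$. A deterministic algorithm minimizes $f$ over a given ball of radius $r$ to additive error $a$ with $O(d^2\ln(2d)\ln(4\kappa r/a))$ evaluations.*

**Fact 2** (Grötschel et al., 1988, Chapter 4; Lovász & Vempala, 2006). *Let $S$ be a convex body with $c+r_1\mathbb B\subseteq S\subseteq c+r_2\mathbb B$ for known $c,r_1,r_2$. With $\mathrm{poly}(d,\ln(2r_2/r_1))$ membership tests one finds a point $z$ and a centered ellipsoid $E$ such that $z+E\subseteq S\subseteq z+2d^2E$. A further $\mathrm{poly}(d,\ln(2/\eta))$ tests, in expectation, give a sample within total variation distance $\eta$ of the uniform law on $S$.*

Accuracy can be checked without knowing $f^\star$.

**Lemma 1** *Given $x$ and $b>0$, a test with $O(d^2\ln(2d)\ln(e\kappa))$ evaluations accepts if the gap of $x$ is at most $b/2$ and rejects if it exceeds $b$.*

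**Proof:** Apply Fact 1 on $x+2b\mathbb B$ with error $b/2$ to get $x'$. Accept if $f(x)-f(x')\le b/2$. A gap of at most $b/2$ is accepted. Conversely, acceptance implies that $f(x)$ is within $b$ of the minimum over the ball. If $x^\star$ were outside the ball, a step of length $2b$ toward it would lower $f$ by at least $2b$, by convexity and (1). So $x^\star$ is in the ball and the gap is at most $b$. □

Fix $H\ge\ln(4\kappa)$. Our algorithms run in $J=\lceil(L+\ln\kappa)/H\rceil$ *epochs*. Epoch $j=0,\dots,J-1$ starts from a point $c$ of gap at most $r=\kappa e^{-jH}$, with $c=0$ initially. It produces a candidate and tests it with $b=re^{-H}$. If there is no candidate, or the test rejects, it performs a *repair*: it applies Fact 1 on $c+r\mathbb B$ with error $b$, at cost $O(d^2\ln(2d)H)$. The output is therefore always correct, and only the cost needs analysis.

## 3. Efficient Minimization from Function Values

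For the analysis, translate so that $x^\star=0$ and $f^\star=0$. Define

$$f_\sigma(y)=f(\sigma y)/\sigma,\qquad\sigma_0=e^{-2H}.$$

By convexity, $f_\sigma(y)$ is nondecreasing in $\sigma$, and it stays between $\|y\|$ and $\kappa\|y\|$. Hence $f$ must be nearly self-similar over most ranges of scales. This use of a bounded monotone quantity is familiar from geometric analysis (Cheeger & Naber, 2013). It lets us measure gradients once per epoch and reuse them at all the finer scales of that epoch. Combining a linear system with a slower fallback method also follows Charisopoulos and Davis (2022).

### 3.1. Secant Rounds

Within an epoch we work in *local units*. Values are divided by $r$, and we choose linear coordinates, with Euclidean norm $|\cdot|$ and basis $e_1,\dots,e_d$, in which $f$ is $2\kappa$-Lipschitz.

Fix a step $\delta\le1$. A *probe* is a point $y$ with a known weight $W_y>0$ at which we have evaluated $f(y)$ and all $f(y\pm\delta e_k)$. Let $\hat g_y$ be its vector of central difference quotients. A finite set of probes is a *calibration* with parameters $Q,\alpha$ if:

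- **(P1)** $f(y+\delta e_k)-2f(y)+f(y-\delta e_k)\le Q\delta^2W_y$ for every probe $y$ and every $k$;
- **(P2)** $f(y)-f_{\sigma_0}(y)\le Q\delta^2W_y$ for every probe $y$;
- **(P3)** for every unit vector $w$, some probe has $\hat g_y\cdot w\ge\alpha W_y$.

Each coordinate of a subgradient lies between the backward and forward difference quotients. Thus (P1) implies

$$|g-\hat g_y|\le\sqrt d\,Q\delta W_y\quad\text{for all }g\in\partial f(y). \tag{3}$$

**Lemma 2** *Suppose we have a calibration with $\theta:=6(d+1)\sqrt d\,Q\delta/\alpha\le1/e$, and a point $c$ with $|c|\le\delta/(2\sqrt d)$. Then a candidate that passes the test is found with at most*

$$(d+1)\Big(1+\frac{H+\ln(2\kappa)}{\ln(1/\theta)}\Big)$$

*evaluations.*

**Proof:** Given $(x,t)$ with $x\neq0$, apply (P3) with $w=x/|x|$ if $t\le0$, and with $w=-x/|x|$ otherwise. Some probe then has $|\hat g_y\cdot x-t|\ge\alpha W_y|x|$. In particular, the rows $(\hat g_y,-1)/W_y$ span $\mathbb R^{d+1}$.

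Select probes $y_0,\dots,y_d$ whose rows have the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence

$$\max_i\frac{|\hat g_i\cdot x-t|}{W_i}\ge\frac{\alpha|x|}{d+1}\quad\text{for all }(x,t). \tag{4}$$

Next, for $\sigma\in[\sigma_0,1]$ and $|v|\le\delta/\sqrt d$, we claim that

$$|f_\sigma(y_i+v)-f(y_i)-\hat g_i\cdot v|\le3Q\delta^2W_i. \tag{5}$$

The vector $v$ is in the convex hull of the $\pm\delta e_k$. So (P1) gives $f_\sigma(y_i+v)\le f(y_i+v)\le f(y_i)+\hat g_i\cdot v+Q\delta^2W_i$. The lower bound follows from this upper bound at $-v$, from (P2), and from $f_\sigma(y_i+v)\ge2f_\sigma(y_i)-f_\sigma(y_i-v)$.

Start with $\sigma=1/2$. A *round* evaluates $f$ at the points $x_i=c+\sigma(y_i-c)$ and solves

$$t+\hat g_i\cdot(c-c')=\frac{f(x_i)-\sigma f(y_i)}{1-\sigma},\qquad i=0,\dots,d,$$

for $(c',t)$. It then replaces $(c,\sigma)$ by $(c',\theta\sigma)$. This rule commutes with translations of arguments and values, so it uses neither $x^\star$ nor $f^\star$.

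We show that $|c|\le\sigma\delta/\sqrt d$ is preserved. We have $x_i=\sigma(y_i+v)$ with $v=(1-\sigma)c/\sigma$. By (5), $|\hat g_i\cdot c'-t|\le6Q\delta^2\sigma W_i$. By (4), $|c'|\le\theta\sigma\delta/\sqrt d$.

Stop when $\sigma\le e^{-H}/(4\kappa)$. Every round performed has $\sigma\ge\sigma_0$. The final gap in local units is at most $2\kappa\sigma\le e^{-H}/2$. □

### 3.2. Calibration by Random Sampling

Put

$$\Lambda=2d\ln(e\kappa)\ln L,\qquad\rho=2d^2,\qquad\eta=\frac1{4d^2},\qquad\beta=\frac{\eta}{4\rho},$$

where $L\ge3$. In the original coordinates, let $S_s=\{f_s\le1\}$ and $T_s=S_s+\eta(S_s-S_s)$. Define the potential

$$\Phi(s)=\ln\int_{T_s}\ln\frac{e\kappa\|u\|}{f_s(u)}\,du.$$

Call an epoch *regular* if $\Phi(r\sigma_0)-\Phi(2r)\le\delta^2$. This property does not depend on the random choices.

**Lemma 3** *At most $3\Lambda/\delta^2$ epochs are irregular.*

**Proof:** A convex body $S$ with centroid $0$ satisfies $-S\subseteq dS$. Therefore

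$$\operatorname{vol}T_s\le(1+\eta(d+1))^d\operatorname{vol}S_s\le e\operatorname{vol}S_s. \tag{6}$$

The integrand lies in $[1,\ln(e\kappa)]$, and $\mathbb B/\kappa\subseteq S_s\subseteq\mathbb B$. Thus the range of $\Phi$ has length at most $d\ln\kappa+1+\ln\ln(e\kappa)\le\Lambda$. Both the domain and the integrand grow as $s$ decreases, so $\Phi$ is monotone. Finally, each $s$ lies in at most three of the intervals $[r\sigma_0,2r]$. □

At the start of an epoch, let $S=\{x:f(x)\le f(c)+r\}$. Then $S=sS_s$ for some $s\in[r,2r]$, and

$$c+(r/\kappa)\mathbb B\subseteq S\subseteq2r\mathbb B\subseteq c+3r\mathbb B.$$

Apply Fact 2 and take $E$ as the unit ball of the local coordinates. These inclusions show that $f$ is $2\kappa$-Lipschitz in local units, and that $|v|\le\rho\kappa\|v\|/r$.

Let $S^\pm=z+(1\pm\eta)(S-z)$. For a parameter $p\in(0,1)$, draw

$$m=\big\lceil\beta^{-1}\big(d\ln(3/\beta)+\ln(1/p)\big)\big\rceil$$

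independent points from $S^+$, each within total variation distance $p/m$ of uniform. The points outside $S$ become probes, with weights $W_y=1+|\hat g_y|$.

**Lemma 4** *Let $Q=12\rho\Lambda m/p$ and $\alpha=\beta/(16\rho)$, and suppose $\sqrt d\,Q\delta\le\alpha$. In a regular epoch, from any admissible starting point, the probes form a calibration with probability at least $1-4p$.*

**Proof:** At a cost of $p$ in probability, we treat the samples as exactly uniform.

*(P1).* Let $D^+$ and $D^-$ be the forward and backward difference quotients in direction $e_k$. Put $G=\operatorname{arsinh}D^+-\operatorname{arsinh}D^-\ge0$. On a line parallel to $e_k$, the function $D^+$ is nondecreasing with values in $[-2\kappa,2\kappa]$, and $D^-$ is its shift by $\delta$. So the integral of $G$ on the line is at most $2\delta\operatorname{arsinh}(2\kappa)\le4\delta\ln(e\kappa)$.

The body $S^+$ has a chord of length $2$ in this direction, so its projection along $e_k$ has volume at most $(d/2)\operatorname{vol}S^+$. Hence $\mathbb EG\le\Lambda\delta$. Except with probability $p$, all samples and directions satisfy $G\le\omega:=\Lambda\delta md/p\le1$. The mean value theorem for $\sinh$ then gives $D^+-D^-\le e\omega W_y$, which implies (P1).

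A probe $y$ lies outside $S$ and has $|y|\le3\rho$. Every $g\in\partial f(y)$ therefore satisfies $1\le f(y)\le g\cdot y\le3\rho|g|$. With (3), this gives

$$W_y\le8\rho|g|,\qquad f(y)\le4\rho W_y. \tag{7}$$

*(P2).* In the original coordinates, regularity and (6) give

$$\int_{T_s}\ln\frac{f_s}{f_{s\sigma_0}}\le e^{\Phi(s\sigma_0)}-e^{\Phi(s)}\le2\delta^2e^{\Phi(s)}\le3\Lambda\delta^2\operatorname{vol}S_s.$$

Since $sS_s\subseteq S^+\subseteq sT_s$, the mean of $\ln(f/f_{\sigma_0})$ on $S^+$ is at most $3\Lambda\delta^2$. Except with probability $p$, this nonnegative quantity is at most $3\Lambda\delta^2m/p$ at every sample. Now use $f-f_{\sigma_0}\le f\ln(f/f_{\sigma_0})$ and (7).

*(P3).* Fix a unit vector $w$. Consider the points $y\in S^+\setminus S$ of the form $x+tw$ with $x\in S^-$ and $t>0$. Since $S+\eta E\subseteq S^+$, they occupy length at least $\eta$ on every line parallel to $w$ that meets $S^-$. The projection of $S^-$ along $w$ has volume at least $\operatorname{vol}S^-/(2\rho)$, and $\operatorname{vol}S^-\ge\frac12\operatorname{vol}S^+$. So a sample is such a point with probability at least $\beta$.

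For such a point, $t\le2\rho$. If $g\in\partial f(y)$, then $x+\eta g/|g|\in S$, and the subgradient inequality gives $t\,g\cdot w\ge\eta|g|$. Thus $g\cdot w\ge2\beta|g|$.

Take a $\beta$-net of the sphere with at most $(3/\beta)^d$ points. Except with probability $p$, each net vector has such a probe. Then every unit $w$ has a probe with $g\cdot w\ge\beta|g|$. By (3) and (7), this probe has $\hat g_y\cdot w\ge\beta W_y/(8\rho)-\alpha W_y=\alpha W_y$. □

**Theorem 1** *There is a constant $C$ such that, for all $d\ge1$, $\kappa\ge1$ and $L\ge\max(3,\Lambda^C)$,*

$$N_{\rm ran}\le\frac{2(d+1)L}{\ln L}\Big(1+\frac{C\ln\Lambda}{\ln L}\Big)\le\frac{4(d+1)L}{\ln L}.$$

*The condition on $L$ holds whenever $L\ge(2d\ln(e\kappa))^{C'}$, for a suitable constant $C'$.*

**Proof:** In each epoch, draw the probes. Use Fact 1 with error $r\delta/(2\sqrt d\rho\kappa)$ to get a point with $|c|\le\delta/(2\sqrt d)$. Then run the rounds of Lemma 2. If the rows do not span, go directly to the repair.

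Provided $p,\delta\ge1/L$, there is a constant $a$ with the following two properties. The preparation, the test, and $(d+1)(1+\ln(2\kappa))$ further evaluations together cost at most $\Lambda^a$ in expectation. A repair costs at most $\Lambda^aH$. Set

$$H=\Lambda^{a+2},\qquad p=\Lambda^{-a-2},\qquad\delta^2=\Lambda^{2a+5}/L.$$

Both $Q$ and $1/\alpha$ are at most $\Lambda^{O(1)}$. Hence $\ln(1/\theta)\ge\frac12\ln L-O(\ln\Lambda)$. For large $C$, all the smallness conditions above hold, and $JH\le L(1+\Lambda^{-2})$. By Lemmas 2–4, the expected cost is at most

$$\frac{(d+1)JH}{\ln(1/\theta)}+J\Lambda^a+\Big(\frac{3\Lambda}{\delta^2}+4pJ\Big)\Lambda^aH.$$

The last two terms are $O(L/\Lambda^2)=O(L/\ln^2L)$, which gives the bound. The final assertion holds because $(\ln L)^C\le\sqrt L$ for large $L$. □

### 3.3. Calibration on a Grid

A full grid can replace the random sample, but its size forces a much larger step $\delta$.

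**Theorem 2** *For fixed $d$ and $\kappa$, we have $N_{\rm det}\le(3(d+1)^2+o(1))L/\ln L$ as $L\to\infty$.*

**Proof:** Constants in this proof may depend on $d$ and $\kappa$. Set $\delta=L^{-1/(3d+3)}$ and $H=\delta^{-d-1/2}$. Use the local norm $|\cdot|=\|\cdot\|/r$ and weights $W_y=1$.

Refine $c$ by Fact 1 so that $|c|\le\delta/(2\sqrt d)$. The probes are the points of $c+\delta\mathbb Z^d$ within distance $2$ of $c$ that satisfy (P1). Finding them costs $O(\delta^{-d})$ evaluations.

On each grid line the second differences are nonnegative and sum to at most $2\kappa\delta$. So only $O(\delta^{-d}/Q)$ grid points fail (P1). For a large constant $Q\ge1$, every unit vector $w$ is therefore within $1/(4\kappa)$ of a probe $y$. For $g\in\partial f(y)$,

$$g\cdot w\ge g\cdot y-\tfrac14\ge|y|-\tfrac14\ge\tfrac12.$$

By (3), (P3) holds with $\alpha=1/4$ when $L$ is large.

Suppose (P2) fails. In the original coordinates, $f_r-f_{r\sigma_0}$ then exceeds $\delta^2$ somewhere in $3\mathbb B$. This function is nonnegative and $2\kappa$-Lipschitz, so its integral over $4\mathbb B$ is $\Omega(\delta^{2d+2})$. Since $\int_{4\mathbb B}f_s$ is monotone and bounded in $s$, this happens in $O(\delta^{-2d-2})$ epochs.

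Preparation, tests and repairs cost $O(J\delta^{-d}+H\delta^{-2d-2})=O(L\sqrt\delta)$ in total. The rounds cost $(1+o(1))(d+1)L/\ln(1/\delta)$. □

## 4. Lower Bounds for Deterministic Algorithms

Throughout this section $d\ge2$. The adversary keeps a convex set $K$ of slopes that remain available for finer scales. Each answer removes some slopes. Sharpness survives as long as most of the mass of $K$ remains under the Gaussian law $\mu=N(0,I/(4d))$. By Chebyshev's inequality, $\mu(\mathbb B)\ge7/8$.

### 4.1. Chaining the Scales

A *strategy* chooses queries $u_1,\dots,u_q$, each as a function of the previous real answers. We extend algorithms arbitrarily to answer sequences that no function in the class produces.

Call $(q,\gamma,p)$ *feasible* if the following holds for every strategy and every compact convex $K\subseteq\mathbb B$ with $\mu(K)\ge3/4$. There exist answers $v_1,\dots,v_q$, affine functions $\ell_1,\dots,\ell_q$, a point $z$, a number $\tau$, and a compact convex $K'\subseteq K$, such that for all $j$:

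- **(R1)** the slope of $\ell_j$ is in $K$, $\ell_j(0)\le1$, and $v_j=\max_i\ell_i(u_j)$;
- **(R2)** $\ell_j(z)\le\tau-\gamma$ and $v_j\ge\tau+\gamma+h_{K'}(u_j-z)$;
- **(R3)** $\|z\|+|\tau|+\gamma\le1$ and $\mu(K')\ge\mu(K)-p$.

**Lemma 5** *If $\kappa\ge3\sqrt d$, $L\ge1$, $0<\gamma\le1/e$ and $(q,\gamma,1/(8L))$ is feasible, then $N_{\rm det}\ge q\lfloor L/\ln(1/\gamma)\rfloor$.*

**Proof:** We describe the answers divided by $3\sqrt d$. Keep a state $(c,t,r,K)$, initially $(0,0,1,\mathbb B)$, and a list of $1$-Lipschitz affine functions, initially empty. Let $F$ be their maximum. We maintain

$$F(c)\le t-r,\qquad y=F(x)\ge t+r+h_K(x-c) \tag{8}$$

for every past query $x$ with answer $y$.

A *level* handles the next $q$ queries. Write each query as $x=c+ru$, and convert an answer $v$ into $\max(F(x),t+rv)$. Since $F$ is fixed during the level, the algorithm induces a strategy. Apply feasibility to it. Then append the functions $t+r\ell_j((x-c)/r)$ to the list and move to the state $(c+rz,\ t+r\tau,\ \gamma r,\ K')$.

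By (R1), the appended functions are at most $t+r+h_K(x-c)$. They therefore leave old answers unchanged, and they reproduce the new ones. The inequalities in (8) follow from (R2) for new functions and queries, and from (R3) for old ones.

Run $M=\lfloor L/\ln(1/\gamma)\rfloor\le L$ levels. The mass of $K$ stays at least $3/4$. The final center satisfies $\|c\|\le(1-\gamma)\sum_{i\ge0}\gamma^i=1$.

A halfspace of $\mu$-mass at least $3/4$ contains the ball of radius $0.67/(2\sqrt d)$ about the origin. Hence so does $K$, and there is a polytope $P$ with $\mathbb B/(3\sqrt d)\subseteq P\subseteq K$. Define

$$f(x)=3\sqrt d\,\max\{F(x),\ t+h_P(x-c)\}.$$

By (8), this piecewise linear function belongs to $\mathcal F(d,3\sqrt d)$, has minimizer $c$, and agrees with every answer. Each of the $qM$ queries has gap at least $3\sqrt d\,\gamma^M>\varepsilon$. Counting the output as a further query, an algorithm with fewer than $qM$ evaluations fails on $f$. □

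### 4.2. Nearly Quadratically Many Queries per Level

We answer with the support function of a large random sample from $K$. Afterwards we move the rarely used slopes, without changing any answer, until all used slopes share a descent direction. Random support functions appear in Zhang et al. (2026). Tracking the volume of the consistent slopes and converting it into width follows Kerger (2026). Our additional requirement is that almost all of $K$ must remain available afterwards.

**Lemma 6** *There is a constant $c_0>0$ such that, if $p\le1/8$ and $\lambda:=\ln(d/p)\le c_0d$, then $(q,1/(8\sqrt d),p)$ is feasible for some $q=\Omega(d^2/(\lambda\ln d))$.*

**Proof:** Multiply slopes and answers by $2\sqrt d$, so that $\mu$ is standard Gaussian and $K\subseteq2\sqrt d\,\mathbb B$. Set

$$p_1=p/d^2,\quad a=\sqrt{2\ln(1/p_1)},\quad k=\lfloor c_1d/\lambda\rfloor,\quad s=\lfloor d/(6\ln d)\rfloor,\quad q=ks.$$

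We choose $c_1$ small, and then $c_0$ much smaller. The hypothesis then forces $d$ to be large. Note that $1\le a\le2\sqrt\lambda$ and $q<d^2$.

*Step 1: the answers.* Draw $g_1,\dots,g_n$ independently from $\mu$ conditioned on $K$, where $n=\lceil C(d/p_1)\ln(1/p_1)\rceil$. Thus $\ln n=O(\lambda)$. Answer $v_j=\max_ig_i\cdot u_j$, and assign query $j$ to the least maximizing index $i(j)$.

Call an index *heavy* if it receives more than $s$ queries, and *light* if it receives between $1$ and $s$. There are at most $k$ heavy indices. For a light index $i$, put

$$A_i=\{g:g\cdot u_j=v_j\text{ whenever }i(j)=i\},\qquad P_i=\{g\in K\cap A_i:g\cdot u_j\le v_j\text{ for all }j\}.$$

Each of the following events has probability at least $3/4$.

(a) Every open halfspace whose intersection with $K$ has mass at least $p_1$ contains a sample. This is the $\varepsilon$-net theorem for halfspaces (Blumer et al., 1989).

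(b) Any $k$ or fewer samples form a matrix with least singular value at least $\sqrt d/2$. For a standard Gaussian $d\times k$ matrix, $\Pr(\sigma_{\min}\le\sqrt d-\sqrt k-t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). So (b) fails with probability at most $(4n/3)^ke^{-d/32}$, which is small by the choice of $c_1$.

(c) For every light $i$, the set $P_i$ has mass at least $e^{-d}$ under the standard Gaussian law on $A_i$, centered at the point of $A_i$ nearest the origin.

To prove (c), fix $i$, the other samples, and a set $T\subseteq\{1,\dots,q\}$ with $|T|\le s$. For $g\in\mathbb R^d$, define the *$T$-run* by answering $g\cdot u_j$ for $j\in T$, and $\max_{i'\ne i}g_{i'}\cdot u_j$ otherwise. Let $\mathcal E$ be the event that $g\in K$ and $g\cdot u_j$ is at most the answer at every query of this run.

The run makes only adaptive linear measurements of $g$. So if $g$ is standard Gaussian, its conditional law given the run is the standard Gaussian law on the measured affine subspace. Moreover,

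$$\Pr\big(\mathcal E\text{ and }\Pr(\mathcal E\mid\text{run})<e^{-d}\big)\le e^{-d}.$$

If $T$ is the set of queries actually assigned to $i$, then the $T$-run of $g_i$ is the true run, and $\mathcal E\cap A_i=P_i$. A union bound over $i$ and $T$ shows that (c) fails with probability at most $\frac43n(q+1)^se^{-d}\le\frac43ne^{-2d/3}\le\frac14$.

Fix a sample satisfying (a)–(c).

*Step 2: a common direction.* For light $i$, the dimension $m$ of $A_i$ is at least $d/2$. By (c), $\operatorname{vol}_mP_i\ge e^{-d}(2\pi)^{m/2}$. The unit $m$-ball has volume at most $(2\pi e/m)^{m/2}$, so a ball with the volume of $P_i$ has radius at least $e^{-2}\sqrt{m/e}$. By Urysohn's inequality, balls minimize mean width for a given volume. Thus, for a standard Gaussian $\xi\in\mathbb R^d$,

$$\mathbb E\,h_{P_i}(\xi)\ge e^{-2}\sqrt{m/e}\,\sqrt{m/2}\ge d/40.$$

The function $h_{P_i}$ is $2\sqrt d$-Lipschitz. By Gaussian concentration, $h_{P_i}(\xi)\ge d/80$ except with probability $e^{-\Omega(d)}$. For heavy $i$, we have $g_i\cdot\xi\ge-2a\sqrt d$ except with probability $p_1$. There are fewer than $d^2$ used indices, so we can fix $\xi$ with all these properties and with $\|\xi\|\le2\sqrt d$.

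By (b), there is $w_0$ with $g_i\cdot w_0=8a\sqrt d$ for all heavy $i$, and

$$\|w_0\|\le16a\sqrt k\le32\sqrt{c_1d}\le\sqrt d/320.$$

Put $\tilde g_i=g_i$ for heavy $i$. For light $i$, let $\tilde g_i$ maximize $g\cdot\xi$ over $P_i$. Then $\tilde g_i\cdot(\xi+w_0)$ is at least $6a\sqrt d$ in the heavy case, and at least $d/160\ge6a\sqrt d$ in the light case. Since $\|\xi+w_0\|\le3\sqrt d$, the unit vector $w$ in this direction satisfies $\tilde g_i\cdot w\ge2a$ for every used index.

*Step 3: the next state.* Let $\ell_j(u)=\tilde g_{i(j)}\cdot u$. The definition of $P_i$ gives (R1). Set

$$K'=\{g\in K:g\cdot w\le a,\ \ g\cdot u_j\le v_j\text{ for all }j\}.$$

By (a) and the Gaussian tail bound, the mass removed is at most $(q+1)p_1\le p$.

Now undo the scaling, and write $b=a/(2\sqrt d)\le1/2$. Take $z=-w/2$ and $\tau=-3b/4$. Then $\ell_j(z)\le-b$ and $h_{K'}(u_j-z)\le v_j+b/2$. So (R2) and (R3) hold for every $\gamma\le b/4$, and in particular for $\gamma=1/(8\sqrt d)$. □

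### 4.3. Arbitrarily Many Levels

Lemma 6 stops applying when $L$ is exponential in $d$. Beyond that point we hide the next center and remove only thin caps from $K$. For $y\in\mathbb R^d$, define

$$C_\Delta(y)=\{g\in K:g\cdot y\ge h_K(y)-\Delta\}.$$

The next lemma says that few vectors cut off a heavy cap. Its use of polarity is in the spirit of Arya et al. (2012).

**Lemma 7** *Let $K\subseteq\mathbb B$ be a convex body, let $\pi_0>0$, and let $Y=\{y:\mu(C_\Delta(y))>\pi_0\}$. Then*

$$\operatorname{vol}Y\le(8d)^{2d}\Delta^d\pi_0^{-2}\operatorname{vol}\mathbb B.$$

**Proof:** Normalize volume so that $\operatorname{vol}\mathbb B=1$. The density of $\mu$ is then at most $4^d$. Put $V=\pi_0(8d)^{-d}$, and let $Z$ be the set of centers of ellipsoids of volume at least $V$ contained in $K$.

If $y\in Y$, John's theorem gives an ellipsoid $o+E\subseteq C_\Delta(y)$ with $\operatorname{vol}(E/2)\ge V$. Every point of $o+E/2$ lies in $Z$. Hence $\operatorname{vol}(Z\cap C_\Delta(y))\ge V$.

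If $g\in Z$, choose an ellipsoid $g+E'\subseteq K$ of volume at least $V$. Then $g\in C_\Delta(y)$ implies $h_{E'}(y)\le\Delta$. Such vectors $y$ lie in $\Delta$ times the polar of $E'$, which has volume at most $\Delta^d/V$.

Integrating over pairs $(y,g)$ in both orders gives $V\operatorname{vol}Y\le\Delta^d/V$. □

**Lemma 8** *There is a constant $C_1$ such that $(\lfloor d/2\rfloor,\ p^{4/d}d^{-C_1},\ p)$ is feasible for every $0<p\le1/8$.*

**Proof:** Let $q$ and $\gamma$ be the stated parameters, and put $\Delta=11q\gamma\le1/2$. Take $\tau=0$ and draw $z$ uniformly from $\mathbb B/2$.

*Step 1: the answers.* On receiving $u_j$, let $K_j=\{g\in K:g\cdot u_j\ge h_K(u_j)-1\}$. Take its John ellipsoid, so that

$$o_j+A_j\mathbb B\subseteq K_j\subseteq o_j+dA_j\mathbb B.$$

These objects depend only on $u_j$ and $K$, and $\|A_j\|\le1$. Let $g_j^*$ maximize $g\cdot(u_j-z)$ over $K$. Since $\|z\|\le1/2$, we have $g_j^*\in K_j$. Also, every $g\in K_j$ has $g\cdot(u_j-z)\ge h_K(u_j-z)-2$.

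Draw a fresh Gaussian vector $(\zeta_j,\zeta_j')\in\mathbb R^d\times\mathbb R$ with mean zero and covariance $I/(4d^2)$. Define

$$\ell_j(u)=\big((1-\gamma)g_j^*+\gamma o_j\big)\cdot(u-z)+\gamma(A_j\zeta_j)\cdot u+\gamma\zeta_j'-6j\gamma,$$

and answer $v_j=\max_{i\le j}\ell_i(u_j)$.

Let $\mathcal G$ be the event that all $q$ Gaussian vectors have norm at most $1$. By Markov's inequality, $\Pr(\mathcal G)\ge3/4$. On $\mathcal G$, the slope $g_j$ of $\ell_j$ lies in $K_j$ and satisfies $g_j\cdot(u_j-z)\ge h_K(u_j-z)-2\gamma$. Also, $\ell_j(u)$ differs from $g_j\cdot(u-z)-6j\gamma$ by at most $2\gamma$. Hence $|\ell_j(0)|\le1$ and

$$\ell_j(u)\le h_K(u-z)-(6j-2)\gamma\ \text{ for all }u,\qquad\ell_j(u_j)\ge h_K(u_j-z)-(6j+4)\gamma. \tag{9}$$

By (9), later functions never exceed earlier answers, so (R1) holds. With

$$K'=\{g\in K:g\cdot(u_j-z)\le v_j-\gamma\text{ for all }j\},$$

(R2) also holds. Moreover, $K\setminus K'$ is covered by the caps $C_\Delta(u_j-z)$. Let $Y$ be as in Lemma 7 with $\pi_0=p/q$. For (R3), it remains to find an outcome in $\mathcal G$ with $u_j-z\notin Y$ for all $j$.

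*Step 2: the strategy cannot aim at $Y$.* Encode $\ell_j$ by

$$X_j=\big(A_j^{-1}(g_j-o_j),\ \ell_j(0)\big)\in\mathbb R^{d+1}.$$

Then $\ell_j(u)=o_j\cdot u+X_j\cdot(A_j^{\mathsf T}u,1)$. The vector $X_j$ equals a function of $(z,u_j)$ plus $\gamma(\zeta_j,\zeta'_j)$. On $\mathcal G$ we have $\|X_j\|\le d+1$.

Fix indices $i_j\le j$ for $j=1,\dots,q$, and consider the modified run that answers $\ell_{i_j}(u_j)$. The true run coincides with one of these at most $q^q$ runs.

In a modified run, each answer is a linear measurement of one $X_i$. Orthonormalize the measurement directions separately for each $i$. If a direction is redundant, measure an arbitrary new orthogonal direction instead, which is possible since $q<d+1$. This gives observations $t_1,\dots,t_q$ that determine all queries and answers without reference to $z$.

Given $z$ and the earlier observations, $t_j$ is Gaussian with standard deviation $\gamma/(2d)$. So $(z,t_1,\dots,t_q)$ has density at most $(d/\gamma)^q/\operatorname{vol}(\mathbb B/2)$. On $\mathcal G$, every $|t_j|\le d+1$. For fixed observations, the set of $z$ with some $u_j-z\in Y$ has volume at most $q\operatorname{vol}Y$. By Lemma 7,

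$$\Pr(\mathcal G\text{ and some }u_j-z\in Y)\le q^{q+1}\Big(\frac{2d(d+1)}{\gamma}\Big)^q\frac{\operatorname{vol}Y}{\operatorname{vol}(\mathbb B/2)}\le\frac{d^{O(d)}\gamma^{d-q}}{p^2}.$$

Since $\gamma^{d-q}\le\gamma^{d/2}=p^2d^{-C_1d/2}$, this is at most $1/2$ for large $C_1$. The required outcome exists. □

### 4.4. The Separation

**Theorem 3** *Let $d\ge2$ and $\kappa\ge3\sqrt d$. There is an absolute constant $C$ for which the following hold.*

*i) If $L\ge C\ln d$, then*

$$N_{\rm det}=\Omega\Big(\frac{d^2L}{\ln^2d\,\ln(dL)}\Big).$$

*ii) If $L\ge(2d\ln(e\kappa))^C$, then (2) holds, and $N_{\rm det}/N_{\rm ran}=\Omega(d/\ln^2d)$.*

*iii) For fixed $d$ and $\kappa$, as $L\to\infty$,*

$$\Big(\frac{d(d-1)}8-o(1)\Big)\frac L{\ln L}\le N_{\rm det}\le\big(3(d+1)^2+o(1)\big)\frac L{\ln L}.$$

*The lower bounds hold already for piecewise linear functions.*

**Proof:** Put $p=1/(8L)$ and $\lambda=\ln(8dL)$. If $\lambda\le c_0d$, Lemmas 5 and 6 give *i)*. In every case, Lemmas 5 and 8 give

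$$N_{\rm det}\ge\Big\lfloor\frac d2\Big\rfloor\Big\lfloor\frac{L}{(4/d)\ln(8L)+C_1\ln d}\Big\rfloor. \tag{10}$$

The fraction inside the second floor is at least $1$ when $L\ge C\ln d$. If $\lambda>c_0d$, its denominator is $O(\lambda\ln d/d)$, so (10) gives *i)* in this case too.

Part *ii)* follows from *i)* and Theorem 1, because $L\ge d$. Part *iii)* follows from (10) and Theorem 2. □

### 4.5. Discussions

The two sides of (2) rest on the same geometry. At most scales, a fixed sharp function is nearly self-similar along most rays, and random probes find such rays. An adversary who can predict the probes alters the function along exactly those rays. In high dimension these alterations remove so little mass from $K$ that they can be repeated at every scale without destroying sharpness.

When $L$ and $\kappa$ are polynomial in $d$, Theorem 3 *i)* matches Protasov's bound up to logarithmic factors. In that range, sharpness with $\kappa\ge3\sqrt d$ gives deterministic methods at most a polylogarithmic gain over his general method.

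These are black-box results in exact arithmetic, and we have not optimized the exponent in Theorem 1. They do not change the linear time bound for projecting an explicitly given vector onto the $\ell_1$ ball.

## 5. Conclusion

Starting from the use of function values in the improved bisection of Liu and Ye, we studied what those values can guarantee for sharp convex problems in $d$ unknowns. At high accuracy, a randomized algorithm gains order $\ln L$ digits for every $d+1$ evaluations, on average. For $\kappa\ge3\sqrt d$, deterministic algorithms are slower by a factor $\Omega(d/\ln^2d)$, and by a factor $\Omega(d)$ in the limit $L\to\infty$.

We have not settled the logarithmic factors in Theorem 3 *i)*. We also leave open whether a gap remains when subgradients are available, and whether Theorem 1 extends to functions with several minimizers.

## References

Arya, S., da Fonseca, G., & Mount, D. (2012). Polytope approximation and the Mahler volume. *Symposium on Discrete Algorithms*.

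Bárány, I., & Füredi, Z. (1987). Computing the volume is difficult. *Discrete & Computational Geometry*, 2, 319–326.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

Braun, G., Guzmán, C., & Pokutta, S. (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 4709–4724.

Burke, J., & Ferris, M. (1993). Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31, 1340–1359.

Charisopoulos, V., & Davis, D. (2022). A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

Cheeger, J., & Naber, A. (2013). Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Inventiones Mathematicae*, 191, 321–339.

Davidson, K., & Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

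Dyer, M., Frieze, A., & Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1–17.

Gross, O., & Johnson, S. M. (1959). Sequential minimax search for a zero of a convex function. *Mathematics of Computation*, 13, 44–51.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.

Lee, Y. T., Sidford, A., & Vempala, S. (2018). Efficient convex optimization with membership oracles. *Conference on Learning Theory*.

Liu, J., & Ye, J. (2009). Efficient Euclidean projections in linear time. *International Conference on Machine Learning*.

Lovász, L., & Vempala, S. (2006). Hit-and-run from a corner. *SIAM Journal on Computing*, 35, 985–1005.

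Protasov, V. Yu. (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59, 69–74.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. *Symposium on Foundations of Computer Science*.

Schneider, R. (2014). *Convex bodies: The Brunn–Minkowski theory* (2nd ed.). Cambridge University Press.

Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18.

Woodworth, B., & Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*.

Zhang, H., Zhang, C., Qi, Z., & Lin, Z. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
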